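# A Short Proof of the Boundary Between Privacy and Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation $I$ of $n$ tuples, taken from a domain of size $m$, is to be published as a randomized view. The view should hide individual tuples from attackers whose prior is bounded by $d$, and should still support counting queries. Rastogi, Suciu and Hong proved that this can be done when $d=O(n/m)$ and cannot be done when $d=\Omega(n/\sqrt m)$. The hard part is their strong impossibility theorem: an $\epsilon$-indistinguishable algorithm with $e^\epsilon\le cm/n^2$ is meaningless. We give a short, self-contained proof, which exchanges one tuple at a time and bounds each exchange by Cauchy–Schwarz. The same estimate shows that $d=O(n/m)$ is necessary for a useful algorithm, even if only positive leakage is forbidden. This closes the gap between their two bounds.

## 1 Introduction

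A published view has two audiences. Analysts want to estimate how many tuples of the database satisfy a predicate, and attackers want to know whether one particular tuple is present. Whether a view can serve the first without serving the second depends on how much the attacker knows in advance. This paper gives a simpler proof of the theorem of Rastogi, Suciu and Hong [6] that quantifies this dependence.

### 1.1 Background

Dinur and Nissim [1] showed, by reconstructing the database, that answers to too many counting queries with error $o(\sqrt n)$ destroy privacy. Dwork, McSherry, Nissim and Smith [3] proved a limitation specific to published views. On a large domain, and for most parity queries with a separate parity for each row, a private view cannot tell the answer $0$ from the answer $n$. They use a hybrid argument: the rows are changed one at a time, and each change is controlled by a second moment bound.

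Rastogi, Suciu and Hong obtained such a result for queries that are arbitrary subsets of the domain, with the threshold $e^\epsilon\le cm/n^2$ [6, Theorem 3.4]. To reach this threshold they gave up the hybrid argument and worked with whole instances. Their proof expands a variance over pairs of instances and groups the pairs by overlap. It then locates a sign change in the resulting binomial expressions, compares adjacent terms by double counting, and converts the variance into a statistical difference by an argument from [3]. Two further reductions between privacy definitions give the bound $n/\sqrt m$. We know of no later simplification.

### 1.2 Our Contributions

We show that the hybrid argument does reach the threshold, so that none of this counting is needed. There are three observations.

- The rows need not have independent queries. Once $n-1$ tuples are fixed, a random query is still a uniformly random subset of the rest of the domain. Its indicators are negatively correlated, so all cross terms in the second moment can be dropped.
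- The steps should be added in expectation. Each costs $O(\sqrt{e^\epsilon/m})$, and $n$ of them give exactly the threshold $m/n^2$.
- Only a one-sided bound on the probability of a view is used. Bayes' rule gives such a bound directly, which replaces the reductions between privacy definitions.

The simpler proof also gives more. The reductions in [6] square the likelihood ratio, and we avoid that loss. Moreover, contradicting usefulness takes only $O(\sqrt n)$ steps. Together these improve $n/\sqrt m$ to the optimal $n/m$.

The tools are standard. The hybrid method and its use with second moments come from [3]. The Cauchy–Schwarz step is the one in the proof of the leftover hash lemma [4]; see [2] for that lemma with side information. The attacker who knows all tuples but one appears in both [3] and [6]. The positive half of the theorem was already simple, and we include it, with the algorithm of [6], only for completeness. We do not treat the extensions in [6] to correlated priors.

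**Overview** Sec. 2 fixes the model, Sec. 3 proves the impossibility results, and Sec. 4 analyzes the matching algorithm.

## 2 Notations and Definitions

The model is that of [6]. An instance is a subset $I$ of a domain $D$ with $|D|=m$, and $n$ denotes the database size, $1\le n\le m$. We write $J+t$ for $J\cup\{t\}$.

**Modeling the Adversary** An adversary is a probability distribution on instances. We write $Pr[t]$ for the prior probability that $t\in I$, and $Pr[t\mid V]$ for the posterior given a view $V$ of positive probability.

**Modeling the Algorithm** On input $I\subseteq D$, the algorithm publishes the view $V\subseteq D$ with probability $p_I(V)$.

### 2.1 Privacy

**Definition 2.1.** *Let $d\in(0,1)$. An adversary is $d$-independent if the events $t\in I$ are independent, and each has probability either at most $d$ or equal to $1$.*

**Definition 2.2.** *Let $\gamma\in(0,1)$. Consider a $d$-independent adversary, a view $V$, and a tuple $t$ with $0<Pr[t]\le d$. There is positive leakage if $Pr[t\mid V]>\gamma$, and negative leakage if $Pr[t\mid V]/Pr[t]<d/\gamma$. An algorithm is $(d,\gamma)$-private if neither ever occurs.*

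### 2.2 Utility

A query is a set $Q\subseteq D$, and its answer is $Q(I)=|Q\cap I|$.

**Definition 2.3.** *An algorithm with an estimator $EST$ is $(\rho,\eta)$-accurate if, for every query $Q$ and every instance $I$ of size $n$,*
$$Pr_{V\sim p_I}\big[\,|Q(I)-EST(Q,V)|\ge\rho\sqrt n\,\big]\le\eta .$$
*It is useful if for every $\eta>0$ this holds with some $\rho$ independent of $m$ and $n$.*

## 3 Impossibility Results

We first prove the strong impossibility theorem, and then apply the same estimate to $(d,\gamma)$-privacy.

### 3.1 The Strong Impossibility Result

**Definition 3.1.** *An algorithm is $\epsilon$-indistinguishable if $p_I(V)\le e^\epsilon p_{I'}(V)$ for all $V$ whenever $|I|=|I'|=n$ and $|I\cap I'|=n-1$.*

For a function $g$ on views, let $\|g\|=\sum_V|g(V)|$. The statistical difference of two distributions is $SD(P,P')=\|P-P'\|$. Let $P_j^Q$ be the distribution of the view when $I$ is uniform among the instances with $|I|=n$ and $Q(I)=j$.

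**Definition 3.2.** *Fix a constant $0\le f<1$, and call $Q$ balanced if $\frac{1-f}{2}\le\frac{|Q|}{m}\le\frac{1+f}{2}$. An algorithm is meaningless if $SD(P_0^Q,P_n^Q)<1/2$ for at least $2/3$ of the balanced queries. Otherwise it is meaningful.*

**Theorem 3.3** (Strong Impossibility; Theorem 3.4 of [6]). *Let $c=(1-f)/288$. Every $\epsilon$-indistinguishable algorithm with $e^\epsilon\le cm/n^2$ is meaningless.*

The proof needs less than indistinguishability. Call an algorithm *$L$-dominated* if for every instance $J$ of size $n-1$ there is a probability distribution $r_J$ on views such that
$$p_{J+t}(V)\le L\,r_J(V)\qquad\text{for all } t\notin J \text{ and all } V. \tag{1}$$
Summing over $V$ shows that $L\ge1$. An $\epsilon$-indistinguishable algorithm is $e^\epsilon$-dominated: take $r_J=p_{J+t_0}$ for any $t_0\notin J$.

**Lemma 3.4.** *Let $Q$ be a uniformly random query of size $q$, where $s=\min(q,m-q)\ge2n$. For every $L$-dominated algorithm and every $0\le k\le n$,*
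$$\mathbf E\,SD(P_0^Q,P_k^Q)\le 2k\sqrt{L/s}.$$

**Proof:** By the triangle inequality it suffices to show that $\mathbf E\|P_{j+1}^Q-P_j^Q\|\le2\sqrt{L/s}$ for $0\le j<n$.

Given $Q$, choose $J$ uniformly among the instances with $|J|=n-1$ and $Q(J)=j$. Of the tuples outside $J$, exactly $a=q-j$ lie in $Q$ and $b=m-q-(n-1-j)$ do not. Both numbers are at least $s/2$. For $t\notin J$ put $w_t=1/a$ if $t\in Q$ and $w_t=-1/b$ otherwise, and let
$$\Delta=\sum_{t\notin J}w_t\,p_{J+t}.$$
Adding to $J$ a uniform new tuple from inside $Q$ gives a uniform instance with answer $j+1$. Adding one from outside $Q$ gives a uniform instance with answer $j$. Hence $P_{j+1}^Q-P_j^Q=\mathbf E[\Delta\mid Q]$, and it suffices to bound $\mathbf E\|\Delta\|$.

Now condition on $J$ instead. By symmetry, $Q\setminus J$ is a uniform $a$-element subset of the $a+b$ tuples outside $J$, so $\mathbf E[w_t^2\mid J]=\frac{1}{a+b}\big(\frac1a+\frac1b\big)=\frac1{ab}$. The cross moments $\mathbf E[w_tw_u\mid J]$, $t\ne u$, are all equal, and they are negative because $\sum_tw_t=0$. Since $p_{J+t}(V)\ge0$, we may drop the cross terms and apply (1):
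$$\mathbf E[\Delta(V)^2\mid J]\;\le\;\frac1{ab}\sum_{t\notin J}p_{J+t}(V)^2\;\le\;\frac{L\,r_J(V)}{ab}\sum_{t\notin J}p_{J+t}(V).$$
By (1), $\Delta$ vanishes wherever $r_J$ does. Cauchy–Schwarz over the remaining views gives
$$\mathbf E\big[\|\Delta\|^2\mid J\big]\;\le\;\sum_V\frac{\mathbf E[\Delta(V)^2\mid J]}{r_J(V)}\;\le\;\frac{L(a+b)}{ab}\;\le\;\frac{4L}{s}.$$
Thus $\mathbf E\|\Delta\|\le2\sqrt{L/s}$. ∎

**Proof of Theorem 3.3:** We show that every $L$-dominated algorithm with $L\le cm/n^2$ is meaningless. For each size $q$ of a balanced query,
$$s\ge(1-f)m/2\ge144Ln^2\ge2n.$$
Lemma 3.4 therefore gives $\mathbf E\,SD(P_0^Q,P_n^Q)\le1/6$. By Markov's inequality, at most $1/3$ of the queries of size $q$ have $SD(P_0^Q,P_n^Q)\ge1/2$. This holds for each such $q$, and hence for the balanced queries as a whole. ∎

As in [6], the constants in Definition 3.2 do not matter. If $1/2$ and $2/3$ are replaced by $\sigma$ and $1-\theta$, with $\sigma,\theta\in(0,1)$, the same proof works with $c=(1-f)\sigma^2\theta^2/8$.

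### 3.2 Impossibility for $(d,\gamma)$-Privacy

All results in this subsection assume only the absence of positive leakage, so they apply to every $(d,\gamma)$-private algorithm.

**Proposition 3.5.** *An algorithm with no positive leakage is $L$-dominated for $L=\dfrac{\gamma}{(1-\gamma)d}$.*

**Proof:** Fix $J$ and $t\notin J$. Take the $d$-independent adversary that gives probability $1$ to the tuples of $J$, probability $d$ to $t$, and probability $0$ to all others. By Bayes' rule, $Pr[t\mid V]\le\gamma$ says that
$$d\,p_{J+t}(V)\le\gamma\big(d\,p_{J+t}(V)+(1-d)\,p_J(V)\big).$$
This also holds for views of probability zero. Rearranging gives (1) with $r_J=p_J$. ∎

**Corollary 3.6.** *A meaningful algorithm with no positive leakage satisfies*
$$d<\frac{\gamma}{1-\gamma}\,\min\Big(\frac{n^2}{cm},\ \frac{n}{\sqrt{cm}}\Big).$$

**Proof:** Take $L$ from Proposition 3.5. The proof of Theorem 3.3 gives $L>cm/n^2$. Since $L\ge1$, also $L\ge\sqrt L>\sqrt{cm}/n$. Solve each inequality for $d$. ∎

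So at $d=\frac{\gamma}{1-\gamma}\frac{n}{\sqrt{cm}}$ every meaningful algorithm has positive leakage. This implies Corollary 3.7 of [6], which concludes that there is positive or negative leakage. For useful algorithms we can stop the hybrid early.

**Theorem 3.7.** *Let $\rho\ge1$ and $n\ge9\rho^2$. A $(\rho,1/4)$-accurate algorithm with no positive leakage satisfies*
$$d\le108\,\rho^2\,\frac{\gamma}{1-\gamma}\cdot\frac nm .$$

**Proof:** With $L$ from Proposition 3.5, the claim is that $1\le108\rho^2nL/m$. If $m<6n$, this follows from $L\ge1$. Otherwise take $q=\lfloor m/2\rfloor$, so that $s\ge m/3\ge2n$, and take $k=\lceil2\rho\sqrt n\,\rceil\le3\rho\sqrt n\le n$.

For every $Q$ of size $q$, the event $EST(Q,V)<\rho\sqrt n$ has probability at least $3/4$ under $P_0^Q$ and at most $1/4$ under $P_k^Q$. Hence $SD(P_0^Q,P_k^Q)\ge1$, and Lemma 3.4 gives $1\le4k^2L/s\le108\rho^2nL/m$. ∎

A useful algorithm is $(\rho,1/4)$-accurate for some constant $\rho\ge1$. For fixed $\gamma$ and all large $n$, it can therefore be $(d,\gamma)$-private only if $d=O(n/m)$. In particular, no useful algorithm is $(d,\gamma)$-private with $d=\Omega(n/\sqrt m)$.

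## 4 Algorithm

The insert-remove algorithm of [6] is a form of randomized response [7]. It treats the tuples independently, putting $t$ in $V$ with probability $\alpha$ if $t\in I$ and with probability $\beta$ if $t\notin I$. Here $0<\beta\le\alpha<1$.

### 4.1 Privacy Analysis

**Theorem 4.1** ([6]). *If $\alpha\le1-\frac d\gamma$ and $\frac\alpha\beta\le\frac{\gamma(1-d)}{d(1-\gamma)}$, then the insert-remove algorithm is $(d,\gamma)$-private.*

**Proof:** Let $0<\pi=Pr[t]\le d$. The prior and the algorithm both treat tuples independently, so
$$Pr[t\mid V]=\frac{\lambda\pi}{\lambda\pi+1-\pi},$$
where $\lambda=\alpha/\beta$ if $t\in V$ and $\lambda=(1-\alpha)/(1-\beta)$ otherwise. In both cases $1-\alpha\le\lambda\le\alpha/\beta$. The posterior odds are at most $\frac\alpha\beta\cdot\frac d{1-d}\le\frac\gamma{1-\gamma}$, so $Pr[t\mid V]\le\gamma$. Also $Pr[t\mid V]/\pi\ge\min(1,\lambda)\ge1-\alpha\ge d/\gamma$. ∎

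As in [6], assume $d\le\gamma/2$. Then $\alpha=1/2$ and $\beta=d/(2\gamma)\le1/4$ satisfy the conditions of Theorem 4.1, and we fix these values.

### 4.2 Utility Analysis

Let $EST(Q,V)$ be the number $\big(|Q\cap V|-\beta|Q|\big)/(\alpha-\beta)$, truncated to the interval $[0,n]$.

**Theorem 4.2** ([6]). *Let $d\le Kn/m$, where $K\ge\gamma$. For every $\eta\in(0,1)$, the algorithm is $(\rho,\eta)$-accurate with $\rho=4\sqrt{3(K/\gamma)\ln(2/\eta)}$. In particular, it is useful when $\gamma$ is fixed and $d=O(n/m)$.*

**Proof:** Put $M=Kn/\gamma\ge n$. The count $X=|Q\cap V|$ is a sum of independent indicators with mean
$$\mu=(\alpha-\beta)Q(I)+\beta|Q|\le n/2+M/2\le M.$$
Since $\alpha-\beta\ge1/4$, the error of the estimator is at most $\min(n,4|X-\mu|)$. Let $u=\rho\sqrt n/4=\sqrt{3M\ln(2/\eta)}$. If $u>M$, the error is always less than $4u$. Otherwise, the Chernoff bound for sums of independent indicators [5, Sec. 2.1] gives
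$$Pr\big[\,|X-\mu|\ge u\,\big]\le2\exp\Big(-\frac{u^2}{2\mu+2u/3}\Big)\le2\exp\Big(-\frac{u^2}{3M}\Big)=\eta.\qquad∎$$

### 4.3 Discussion

Let $d=Kn/m\le\gamma/2$, with $K\ge\gamma$ and $\gamma\le1/2$, and let $\eta=1/4$. The insert-remove algorithm achieves $\rho=O(\sqrt{K/\gamma})$. By Theorem 3.7, every private algorithm with $1\le\rho\le\sqrt n/3$ has $\rho\ge\sqrt{K/(216\gamma)}$. In this range the algorithm of [6] is optimal up to a constant factor, and allowing negative leakage does not help.

## 5 Conclusions

The impossibility results of [6] for tuple-independent adversaries follow from one estimate: moving a single tuple across a random balanced query changes the distribution of the view by $O(\sqrt{L/m})$ on average. Applying it $n$ times gives the strong impossibility theorem. Applying it $O(\sqrt n)$ times places the boundary between privacy and utility at $d=\Theta(n/m)$.
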